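# Multi-penalty regularization and the penalties that inherit convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear ill-posed equation with an injective operator between Hilbert spaces, we ask which penalties built from a strictly positive self-adjoint operator $B$ converge whenever Tikhonov regularization with the penalty $\|Bx\|^2$ converges for all solutions. No link condition is assumed. The two multi-penalty schemes that combine $\|x\|^2$ and $\|Bx\|^2$, component-wise or additively, are shown never to have a larger stability constant than the Tikhonov method. Among penalties given by a continuous function of $B$ and not uniformly equivalent to $\|x\|^2$, only they and the Tikhonov penalty have this property. We also find all continuous functions, bounded away from zero at infinity, that merely preserve convergence. Fractional powers are not among them. For every $B$ with compact inverse there is an equation for which $\|x\|^2$, $\|Bx\|^2$ and both multi-penalty schemes converge, while each penalty $\|B^\theta x\|^2$, $0<\theta<1$, fails for every parameter choice.

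## 1. Introduction

Let $A:X\to Y$ be a bounded injective linear operator with non-closed range $\mathcal R(A)$, acting between real Hilbert spaces. We want to recover the solution $x^\dagger$ of
$$Ax=y \tag{1}$$
from data $y_\delta$ with $\|y-y_\delta\|\le\delta$. The Tikhonov–Phillips method does this by minimizing
$$\|Ax-y_\delta\|^2+\alpha\|x\|^2, \tag{2}$$
and the Tikhonov method by minimizing
$$\|Ax-y_\delta\|^2+\beta\|Bx\|^2. \tag{3}$$
Here $B$ is self-adjoint, typically unbounded, and $B\ge b_0\mathbb I$ for some $b_0>0$. We call such a pair $(A,B)$ *admissible*.

The method (3) is usually analysed under the link condition
$$b^{-1}\|B^{-s}x\|\le\|Ax\|\le b\|B^{-s}x\|,\qquad x\in X, \tag{4}$$
with constants $s>0$ and $b\ge1$. It then attains optimal rates [12], and it converges for every $x^\dagger\in X$, including solutions outside the domain $\mathcal D(B)$ [6]; see also [5].

Condition (4) can be hard to check. For this reason Naumova and Pereverzyev [13] proposed to approximate $x^\dagger$ by $u+v$, where $(u,v)$ minimizes the multi-penalty functional with component-wise penalization
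$$\|A(u+v)-y_\delta\|^2+\alpha\|u\|^2+\beta\|Bv\|^2. \tag{5}$$
They obtained the rates of (2) for $\beta>1$ and, under (4), the rates of (3) for $\alpha>1$. A similar compensatory behaviour had been seen numerically [10] for the additive functional
$$\|Ax-y_\delta\|^2+\alpha\|x\|^2+\beta\|Bx\|^2. \tag{6}$$
Parameter choice for multi-penalty functionals is discussed in [4, 7].

These are not the only compromises between (2) and (3). The most obvious one is the penalty $\|B^\theta x\|^2$ of intermediate order $\theta\in(0,1)$. All three are instances of
$$\|Ax-y_\delta\|^2+\lambda\|f(B^2)^{1/2}x\|^2, \tag{7}$$
where $f$ is a *penalty function*, by which we mean a continuous function $f:(0,\infty)\to(0,\infty)$ with $\inf_{t\ge1}f(t)>0$. The least one may ask of a compromise is that it work whenever both original methods do. The method (2) always converges, so the question is the following. *Which penalties inherit convergence from (3), and does anything distinguish (5) and (6) among them?*

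The question does not arise under (4), because every positive power of $B$ then satisfies a link condition too. Nor does it arise when $A^*A$ and $B$ commute. For general admissible pairs we measure stability by the largest possible ratio of the exact-data error to $\|x^\dagger\|$, over all solutions and all parameter values. This *stability constant* is finite exactly when the method converges for every solution. We prove the following.

- The stability constants of (5) and (6) never exceed that of (3) (theorem 1).
- Among penalty functions with $\sup f/\inf f=\infty$, only those of (3), (5) and (6) have this property for all admissible pairs (theorem 2).
- For every $B$ with compact inverse there is a compact $A$ for which all orders $\theta\in(0,1)$ diverge, although the stability constant of (3) is as close to $1$ as we wish (theorem 3).
- A penalty function inherits convergence for all admissible pairs if and only if it is bounded at infinity or $f(t)/t$ has a finite positive limit there (theorem 4).

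Criteria based on uniform boundedness and angles are well known for projection methods, where divergence was discovered by Seidman [14]; see Kindermann [8]. The closest earlier results on our question that we know of belong to matrix analysis. Kwong [9] showed, in effect, that $TP+PT\ge0$ implies $Tf(P)+f(P)T\ge0$ for positive matrices $T,P$ and positive operator monotone $f$. Audenaert [2] characterized the functions for which this holds. By lemma 1 below, these results concern a stability constant exactly equal to $1$, and in that case the powers $t^\theta$ are harmless. Theorems 2–4 show that the answer is quite different once larger constants are allowed. In theorem 3 we combine a lacunary diagonal matrix with the Hilbert matrix, a device that goes back to McIntosh [11].

The next section proves the four statements. It also derives order optimal error bounds for (5) and (6) on the sets $\|B^\sigma x^\dagger\|\le\rho$, $0<\sigma\le2$, assuming only that (3) converges for every solution. The last section contains two examples.

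## 2. Inheritance of convergence without a link condition

We write $T=A^*A$ and $P=B^2$. For a strictly positive self-adjoint operator $Q$, the minimizer of $\|Ax-y_\delta\|^2+\|Q^{1/2}x\|^2$ is $(T+Q)^{-1}A^*y_\delta$. The schemes (5) and (6) correspond to
$$Q^{\rm c}_{\alpha,\beta}=(\alpha^{-1}\mathbb I+\beta^{-1}P^{-1})^{-1},\qquad Q^{\rm a}_{\alpha,\beta}=\alpha\mathbb I+\beta P. \tag{8}$$
Indeed, by the spectral theorem the minimum of $\alpha\|u\|^2+\beta\|Bv\|^2$ subject to $u+v=x$ equals $\langle Q^{\rm c}_{\alpha,\beta}x,x\rangle$. This is the parallel sum of [1].

For exact data the error is $E_Qx^\dagger$, where $E_Q=\mathbb I-(T+Q)^{-1}T$. We call $Q$ *convergent* if $E_{\lambda Q}x\to0$ as $\lambda\to0$ for every $x\in X$. The method is then a regularization in the usual sense [3]. The stability constant and its angular form are
$$M(T,Q)=\sup_{\lambda>0}\|E_{\lambda Q}\|\in[1,\infty],\qquad c(T,Q)=\sqrt{1-M(T,Q)^{-2}}\in[0,1].$$

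These definitions make sense for any bounded $T\ge0$, also in finite dimensions. Both constants are unchanged when $T$ or $Q$ is multiplied by a positive number. For orthogonal sums they equal the supremum over the blocks. If $T$ and $Q$ commute, then $M(T,Q)=1$.

**Lemma 1.** *Let $T\ge0$ be bounded. Then $c(T,Q)$ is the smallest $c\ge0$ such that*
$$\langle Tz,Qz\rangle\ge-c\|Tz\|\|Qz\|,\qquad z\in\mathcal D(Q), \tag{9}$$
*and also the smallest $c\ge0$ such that*
$$\langle e,Q^{-1}Te\rangle\ge-c\|e\|\|Q^{-1}Te\|,\qquad e\in X. \tag{10}$$
*If $T$ is injective, then $Q$ is convergent if and only if $M(T,Q)<\infty$.*

**Proof.** The resolvent identity gives
$$E_{\lambda Q}=(\mathbb I+\lambda^{-1}Q^{-1}T)^{-1},\qquad E_{\lambda Q}^*=\lambda Q(T+\lambda Q)^{-1}. \tag{11}$$
Hence $M(T,Q)$ is the best constant in $\|g\|\le M\|g+th\|$, $t>0$, both for the pairs $(g,h)=(Qz,Tz)$ and for the pairs $(g,h)=(e,Q^{-1}Te)$. For $h\ne0$,
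$$\inf_{t>0}\|g+th\|^2=\|g\|^2-\frac{\min\{\langle g,h\rangle,0\}^2}{\|h\|^2},$$
which proves the first two claims.

Let $T$ be injective. Then so is $C=Q^{-1/2}TQ^{-1/2}$, and for $x$ in the dense set $\mathcal D(Q^{1/2})$ we have
$$E_{\lambda Q}x=Q^{-1/2}\lambda(C+\lambda\mathbb I)^{-1}Q^{1/2}x\to0,\qquad\lambda\to0. \tag{12}$$
Moreover, $\|E_{\lambda Q}\|\le1+\|Q^{-1}\|\|T\|/\lambda$. The last claim now follows from the Banach–Steinhaus theorem. □

### 2.1. Stability of the multi-penalty schemes

**Theorem 1.** *For every bounded $T\ge0$ and all $\alpha,\beta,a>0$,*
$$M(T,Q^{\rm c}_{\alpha,\beta})\le M(T,P),\qquad M(T,Q^{\rm a}_{\alpha,\beta})\le M(T,P), \tag{13}$$
$$M(T+a\mathbb I,P)\le M(T,P). \tag{14}$$
*Suppose in addition that $(A,B)$ is admissible and $B^2$ is convergent. Then for every $x^\dagger\in X$ the exact-data error of (5) tends to zero as $\min\{\alpha,\beta\}\to0$, and that of (6) tends to zero as $\max\{\alpha,\beta\}\to0$.*

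**Proof.** Suppose that $\langle g,h\rangle\ge-c\|g\|\|h\|$, $\langle g,k\rangle\ge0$ and $\langle h,k\rangle\ge0$. Then $\|h+k\|\ge\|h\|$, and therefore
$$\langle g,h+k\rangle\ge-c\|g\|\|h+k\|.$$
We apply this with $c=c(T,P)$ and with $(g,h,k)$ equal to
$$\left(e,\;P^{-1}Te,\;\tfrac\beta\alpha Te\right),\qquad\left(Tz,\;Pz,\;\tfrac\alpha\beta z\right),\qquad(Pz,\;Tz,\;az).$$
The hypotheses hold by lemma 1 and the positivity of $T$ and $P$. The first triple gives (10) for $Q^{\rm c}_{\alpha,\beta}$. The second gives (9) for $Q^{\rm a}_{\alpha,\beta}$, and the third gives (9) for the pair $(T+a\mathbb I,P)$. This proves (13) and (14).

By (13), convergence need only be shown for $x^\dagger\in\mathcal D(P)$. Put $m=\min\{\alpha,\beta\}$ for (5) and $m=\max\{\alpha,\beta\}$ for (6). In both cases $Q=m\,\phi(P)$, where $\phi$ depends on $\alpha/\beta$ and
$$\gamma:=(1+b_0^{-2})^{-1}\le\phi(t)\le1+t,\qquad t\ge b_0^2.$$
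The error $e=E_Qx^\dagger$ solves $(T+Q)e=Qx^\dagger$, so that
$$\gamma\|e\|^2+m^{-1}\|Ae\|^2\le\langle\phi(P)x^\dagger,e\rangle.$$
Along any sequence of parameters with $m\to0$, the errors are thus bounded and $Ae\to0$. Since $A$ is injective, $e\to0$ weakly. Pass to a subsequence on which $\alpha/\beta$ converges in $[0,\infty]$. By dominated convergence, $\phi(P)x^\dagger$ converges in norm. The right-hand side then tends to zero, and so does $\|e\|$. As the original sequence was arbitrary, the claim follows. □

### 2.2. A characterization of the multi-penalty schemes

For the converse statements we test with operators $T$ that are orthogonal projections.

**Lemma 2.** *Let $Q$ be a positive definite matrix, let $\Pi$ be the orthogonal projection onto a subspace $V\neq\{0\}$, and put $W=Q^{-1}V$. Then $\Pi$ maps $W$ bijectively onto $V$, and*
$$c(\Pi,Q)=\max_{0\ne w\in W}\frac{\|w-\Pi w\|}{\|w\|},\qquad M(\Pi,Q)=\max_{0\ne w\in W}\frac{\|w\|}{\|\Pi w\|}.$$
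*For $x\in V$, the vector $(\Pi+\lambda Q)^{-1}x$ tends, as $\lambda\to0$, to the element $w\in W$ with $\Pi w=x$. The convergence is uniform for $Q$ in compact sets of positive definite matrices.*

**Proof.** The operator $G=\Pi Q^{-1}|_V$ is positive definite on $V$, and $(\Pi+\lambda Q)^{-1}x=Q^{-1}(G+\lambda\mathbb I)^{-1}x$ for $x\in V$. This gives the bijectivity and the statements about the limit.

Denote the first maximum by $c'$. For any $e$ and $w=Q^{-1}\Pi e$,
$$\langle e,w\rangle=\langle\Pi e,Q^{-1}\Pi e\rangle+\langle e,w-\Pi w\rangle\ge-c'\|e\|\|w\|,$$
so $c(\Pi,Q)\le c'$. Conversely, given $w\in W$ and $\varepsilon>0$, take $e=\varepsilon Qw-(w-\Pi w)$. Then $Q^{-1}\Pi e=\varepsilon w$. Dividing (10) by $\varepsilon$ and letting $\varepsilon\to0$, we get $\|w-\Pi w\|\le c(\Pi,Q)\|w\|$. The formula for $M$ follows from that for $c$. □

We use the lemma on $\mathbb R^n\oplus\mathbb R^n$ with
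$$P={\rm diag}(p_1,\dots,p_n,q_1,\dots,q_n),$$
and call the positive numbers $p_j,q_i$ *nodes*. For an $n\times n$ matrix $Z$, let $\Pi_Z$ be the orthogonal projection onto the graph $\{(z,Zz)\}$. The operator $f(P)^{-1}$ maps this graph onto the graph of the matrix
$$Z^f_{ij}=\frac{f(p_j)}{f(q_i)}Z_{ij}.$$
For $f(t)=t$ we write $Z^{\rm id}$.

The orthogonal complement of the graph of $Z$ consists of the vectors $(-Z^*h,h)$. Hence, for any matrix $Z'$,
$$\Pi_Z(\zeta,Z'\zeta)=(z,Zz)\quad\Longleftrightarrow\quad(\mathbb I+Z^*Z')\zeta=(\mathbb I+Z^*Z)z, \tag{15}$$
and the distance of $(\zeta,Z'\zeta)$ from the graph of $Z$ is $\|(\mathbb I+ZZ^*)^{-1/2}(Z'-Z)\zeta\|$. Lemma 2 therefore gives
$$c(\Pi_Z,f(P))=d(Z,Z^f),\qquad d(Z,Z'):=\|(\mathbb I+ZZ^*)^{-1/2}(Z'-Z)(\mathbb I+Z'^*Z')^{-1/2}\|. \tag{16}$$
The function $d$ is continuous, and $d(Z,Z')\le\|Z'-Z\|$.

**Theorem 2.** *Let $f$ be a penalty function with $\sup f=\infty$ or $\inf f=0$. The inequality*
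$$M(A^*A,f(B^2))\le M(A^*A,B^2) \tag{17}$$
*holds for all admissible pairs if and only if, for some $\alpha,\beta>0$, the function $f$ is one of*
$$\beta t,\qquad\Big(\frac1\alpha+\frac1{\beta t}\Big)^{-1},\qquad\alpha+\beta t,$$
*that is, if and only if (7) is one of the schemes (3), (5), (6).*

**Proof.** Sufficiency is theorem 1. Assume (17), and apply it on $\mathbb R^{2n}\oplus\ell^2$ with
$$A^*A=(\Pi_Z+a\mathbb I)\oplus{\rm diag}(k^{-2}),\qquad B^2=P\oplus{\rm diag}(k^2).$$
The second block has stability constant $1$. Using (14), we obtain $M(\Pi_Z+a\mathbb I,f(P))\le M(\Pi_Z,P)$. Letting $a\to0$ for each fixed $\lambda$ gives $M(\Pi_Z,f(P))\le M(\Pi_Z,P)$, that is, $d(Z,Z^f)\le d(Z,Z^{\rm id})$. We replace $Z$ by $\varepsilon Z$, divide by $\varepsilon$ and let $\varepsilon\to0$. The result is
$$\|Z^f-Z\|\le\|Z^{\rm id}-Z\| \tag{18}$$
for all $Z$ and all nodes.

For $n=1$, (18) reads $|f(p)/f(q)-1|\le|p/q-1|$. Thus $f(p)\le2f(q)$ whenever $p<q$. Consequently $\sup f=\infty$ implies $f(t)\to\infty$ as $t\to\infty$, and $\inf f=0$ implies $f(t)\to0$ as $t\to0$.

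For $p\ne q$ put
$$k(p,q)=\frac{f(p)/f(q)-1}{p/q-1}=\frac q{f(q)}\,\frac{f(p)-f(q)}{p-q}=\frac{f(p)}p\,\frac{1/f(q)-1/f(p)}{1/q-1/p}. \tag{19}$$
Take $n=2$ and $p_j\ne q_i$ for all $i,j$. Choose $Z$ so that $Z^{\rm id}-Z$ is the rotation by $\pi/4$. By (18), the matrix
$$\frac1{\sqrt2}\begin{pmatrix}k(p_1,q_1)&-k(p_2,q_1)\\k(p_1,q_2)&k(p_2,q_2)\end{pmatrix}$$
is a contraction. In a contraction, a row of length one is orthogonal to the other rows, and the same holds for columns.

If $\sup f=\infty$, let $q_2\to\infty$. The second row tends to $(1,1)/\sqrt2$, so $k(p_1,q_1)=k(p_2,q_1)$. By (19), all chords of $f$ through $q_1$ have the same slope. Thus $f(t)=\alpha+\beta t$, where $\alpha\ge0$ and $\beta>0$ because $f$ is positive and unbounded.

If $\inf f=0$, let $p_1\to0$. The first column tends to $(1,1)^\top/\sqrt2$, so $k(p_2,q_1)=k(p_2,q_2)$. By (19), $1/f$ is an affine function of $1/t$. Its constant term is non-negative and its slope is positive, which gives the first or the second form. □

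**Remark 1.** The hypothesis on $f$ excludes only those penalties that are equivalent to $\|x\|^2$ with constants independent of $B$. Some such hypothesis is needed: two applications of theorem 1 show that $f(t)=1+t/(1+t)$ satisfies (17).

### 2.3. Penalties that preserve convergence

A violation of (17) by a bounded factor would do little harm. The next lemma turns unbounded violations into divergence.

**Lemma 3.** *Let $X=\bigoplus_{k\ge1}X_k$ with finite-dimensional $X_k$, and let $P=\bigoplus P_k$ be strictly positive. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be families of penalty functions such that each set $\{f(P_k):f\in\mathcal F_k\}$ is compact. Suppose that there are a number $c_0<1$, orthogonal projections $\Pi_k$ in $X_k$ and unit vectors $x_k\in\mathcal R(\Pi_k)$ with*
$$c(\Pi_k,P_k)\le c_0,\qquad\lim_{\lambda\to0}\|(\Pi_k+\lambda f(P_k))^{-1}x_k\|>4^k\quad(f\in\mathcal F_k). \tag{20}$$
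*Then there are a compact injective $A:X\to X$ and an $x^\dagger\in\bigcap_{\nu>0}\mathcal R((A^*A)^\nu)$ such that $c(A^*A,P)\le c_0$ and, for every $f\in\bigcup_k\mathcal F_k$,*
$$\|(A^*A+\lambda f(P))^{-1}A^*Ax^\dagger\|\to\infty,\qquad\lambda\to0. \tag{21}$$

**Proof.** By the uniform convergence in lemma 2, there are $\lambda_1>\lambda_2>\cdots\to0$ such that $\|(\Pi_k+k\lambda f(P_k))^{-1}x_k\|>4^k$ for $0<\lambda\le\lambda_k$ and $f\in\mathcal F_k$. By compactness we can then choose $a_k\in(0,1)$ with
$$\|(\Pi_k+a_k\mathbb I+k\lambda f(P_k))^{-1}x_k\|>4^k,\qquad\lambda\in[\lambda_{k+1},\lambda_k],\quad f\in\mathcal F_k.$$
Put
$$T=\bigoplus_kk^{-1}(\Pi_k+a_k\mathbb I),\qquad A=T^{1/2},\qquad x^\dagger=\sum_k2^{-k}x_k.$$
The operator $A$ is compact and injective, and $c(T,P)\le c_0$ by (14). Since $Tx_k=k^{-1}(1+a_k)x_k$, we have $x^\dagger\in\mathcal R(T^\nu)$ for all $\nu>0$. The $k$th component of the vector in (21) is
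$$2^{-k}(1+a_k)(\Pi_k+a_k\mathbb I+k\lambda f(P_k))^{-1}x_k.$$
Its norm exceeds $2^k$ for $\lambda\in[\lambda_{k+1},\lambda_k]$ and $f\in\mathcal F_k$, which proves (21). □

To construct the blocks, let $L$ be a lower triangular and $U$ a strictly upper triangular $n\times n$ matrix. For interlacing nodes $p_1<q_1<p_2<\dots<p_n<q_n$ define
$$Z_{ij}=\begin{cases}L_{ij},&j\le i,\\[1mm]\dfrac{q_i}{p_j}U_{ij},&j>i,\end{cases}\qquad\text{so that}\qquad Z^f_{ij}=\begin{cases}\dfrac{f(p_j)}{f(q_i)}L_{ij},&j\le i,\\[2mm]\dfrac{f(p_j)/p_j}{f(q_i)/q_i}U_{ij},&j>i.\end{cases} \tag{22}$$
If the ratio of each node to its predecessor tends to infinity, then $Z\to L$ and $Z^{\rm id}\to U$.

**Theorem 3.** *Let $B$ be a strictly positive self-adjoint operator with compact inverse on an infinite-dimensional space $X$, and let $\varepsilon>0$. There are a compact injective $A:X\to X$ and an $x^\dagger\in\bigcap_{\nu>0}\mathcal R((A^*A)^\nu)$ such that $M(A^*A,B^2)\le1+\varepsilon$, while*
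$$\lim_{\lambda\to0}\|(A^*A+\lambda B^{2\theta})^{-1}A^*Ax^\dagger\|=\infty\qquad\text{for every }\theta\in(0,1).$$

**Proof.** Define $c_0\in(0,1)$ by $(1-c_0^2)^{-1/2}=1+\varepsilon$, and let
$$\mathcal F_k=\Big\{t^\theta:\ \tfrac1{k+1}\le\theta\le\tfrac k{k+1}\Big\}.$$
We construct the $k$th block of lemma 3. Let $L-U=H$, where $H_{ii}=0$ and $H_{ij}=c_0/(2\pi(i-j))$ for $i\ne j$. The Toeplitz matrix with off-diagonal entries $1/(i-j)$ has the symbol ${\rm i}(\pi-t)$ on $(0,2\pi)$. Hence $\|H\|\le c_0/2$, and so $d(L,U)\le c_0/2$. On the other hand, testing $L$ with the constant vector gives
$$\|L\|\ge\frac{c_0}{2\pi n}\sum_{l=1}^{n-1}\frac{n-l}l\ge\frac{c_0}{2\pi}(\ln n-1).$$
Fix $n$ with $\|L\|>4^k$, and a unit vector $z$ with $L^*Lz=\|L\|^2z$.

The eigenvalues of $B^2$ are unbounded. Given $\eta>0$, we can therefore choose the nodes among them, above all nodes of the earlier blocks, in such a way that any two nodes $t'<t$ satisfy
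$$\frac{t'}t\le\eta,\qquad\frac{f(t')}{f(t)}\le\eta,\qquad\frac{f(t)/t}{f(t')/t'}\le\eta,\qquad f\in\mathcal F_k. \tag{23}$$
Let $X_k$ be spanned by one unit eigenvector for each node, let $\Pi_k=\Pi_Z$ with $Z$ from (22), and let $x_k=(z,Zz)/\sqrt{1+\|Zz\|^2}$.

As $\eta\to0$, we have $Z\to L$, $Z^{\rm id}\to U$ and $Z^f\to0$ uniformly in $f\in\mathcal F_k$. By (16), the first condition in (20) holds for small $\eta$. By lemma 2 and (15), the limit of $(\Pi_k+\lambda f(P_k))^{-1}x_k$ as $\lambda\to0$ is $(\zeta,Z^f\zeta)$, where
$$\zeta=\frac{(\mathbb I+Z^*Z^f)^{-1}(\mathbb I+Z^*Z)z}{\sqrt{1+\|Zz\|^2}}.$$
As $\eta\to0$, this vector tends to $\sqrt{1+\|L\|^2}\,z$, uniformly in $f\in\mathcal F_k$. So the second condition in (20) also holds for small $\eta$.

Lemma 3 now provides $A$ and $x^\dagger$ on $\bigoplus_kX_k$. On the orthogonal complement, which reduces $B$, we put $A=B^{-1}$. □

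**Remark 2.** For the problem in theorem 3, the method (2) attains the rate $O(\delta^{2/3})$, since $x^\dagger\in\mathcal R(A^*A)$. The methods (3), (5) and (6) converge by lemma 1 and theorem 1. No parameter choice rescues an intermediate order, even when $y_\delta=y$. Indeed, the norm of the error is continuous in $\lambda$ and non-zero by (11). It tends to $\infty$ as $\lambda\to0$ and to $\|x^\dagger\|$ as $\lambda\to\infty$, so its infimum is positive.

**Remark 3.** One cannot take $\varepsilon=0$. If $M(T,P)=1$, then $\langle Tz,P(\tau\mathbb I+P)^{-1}z\rangle\ge0$ for all $\tau>0$, by theorem 1 and (9). Integration against $\tau^{\theta-1}{\rm d}\tau$ gives $\langle Tz,P^\theta z\rangle\ge0$ on the core $\mathcal D(P)$ of $P^\theta$. Hence $M(T,P^\theta)=1$. For matrices this follows from [9].

**Theorem 4.** *For a penalty function $f$ the following are equivalent.*

*(i) For every admissible pair for which $B^2$ is convergent, $f(B^2)$ is convergent.*

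*(ii) Either $f$ is bounded on $[1,\infty)$, or $f(t)/t$ has a finite positive limit as $t\to\infty$.*

*If (ii) fails, there is an admissible pair with compact $A$ and $B^{-1}$ such that $B^2$ is convergent and (21) holds for some $x^\dagger\in\bigcap_{\nu>0}\mathcal R((A^*A)^\nu)$.*

**Proof.** Assume (ii), and let $M=M(T,P)<\infty$ and $Q=f(P)$. If $f$ is bounded on $[1,\infty)$, then $Q$ is bounded, and (12) gives $M(T,Q)\le\|Q^{1/2}\|\|Q^{-1/2}\|$.

If $f(t)/t\to\ell\in(0,\infty)$, then $\mathcal D(Q)=\mathcal D(P)$. Moreover, $|f(t)-\ell t|\le\ell t/(2M)+K$ on the spectrum of $P$ for some constant $K$. For $z\in\mathcal D(P)$ and $x=(T+\lambda Q)z$, formula (11) gives
$$\lambda\ell\|Pz\|\le M\|(T+\lambda\ell P)z\|\le M\|x\|+\tfrac12\lambda\ell\|Pz\|+MK\lambda\|z\|.$$
Since $\lambda\|z\|\le\|Q^{-1}\|\|x\|$, both $\lambda\|Pz\|$ and $\lambda\|Qz\|$ are bounded by a multiple of $\|x\|$ that does not depend on $\lambda$. By (11), $M(T,Q)<\infty$. Thus (i) holds.

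Now let (ii) fail. We apply lemma 3 with $\mathcal F_k=\{f\}$ and with all nodes of the $k$th block larger than $k$, so that $B=P^{1/2}$ has a compact inverse. By lemma 2, a vector $x_k$ as in (20) exists as soon as $M(\Pi_k,f(P_k))>4^k$. Since $f$ is continuous, the limit points of $f(t)/t$ at infinity form an interval in $[0,\infty]$. There are three cases.

*Case 1: $f(t)/t\to0$.* As $f$ is unbounded on $[1,\infty)$, there is a sequence $t_l\to\infty$ with $f(t_l)\to\infty$. Nodes satisfying (23) can be chosen successively from it. The blocks in the proof of theorem 3, with $c_0=1/2$, then satisfy (20).

*Case 2: $f(t)/t\to\infty$.* Take $n=1$, nodes $p>q$ and $Z=q/(2p)$. Then $Z^{\rm id}=1/2$, so $d(Z,Z^{\rm id})\le1/2$. For fixed $q$ and $p\to\infty$ we have $Z\to0$ and $Z^f\to\infty$. Hence $d(Z,Z^f)\to1$, and $M(\Pi_Z,f(P))\to\infty$.

*Case 3: $f(t)/t$ has two limit points $0<\ell_2<\ell_1<\infty$.* Put $r=\ell_1/\ell_2$ and fix $\kappa\in(1/r,1)$. In (22) take $L=\mathbb I$ and $U=\kappa S$, where $S$ has ones on the first superdiagonal and zeros elsewhere. Let the nodes and their successive ratios tend to infinity, with $f(p_j)/p_j\to\ell_1$ and $f(q_i)/q_i\to\ell_2$. Then
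$$Z\to\mathbb I,\qquad Z^{\rm id}\to\kappa S,\qquad Z^f\to r\kappa S.$$
For $w=(\zeta,Z'\zeta)$ we have $\|\Pi_{\mathbb I}w\|=\|\zeta+Z'\zeta\|/\sqrt2$. If $Z'=\kappa S$, this gives $\|w\|/\|\Pi_{\mathbb I}w\|\le2/(1-\kappa)$ for all $\zeta\neq0$. If $Z'=r\kappa S$, take $\zeta=(\mathbb I+r\kappa S)^{-1}e_n$, where $e_n$ is the last coordinate vector. The first entry of $\zeta$ is $(-r\kappa)^{n-1}$, so $\|w\|/\|\Pi_{\mathbb I}w\|\ge\sqrt2(r\kappa)^{n-1}$. By the continuity of $d$, suitable nodes give
$$M(\Pi_Z,P)\le\frac3{1-\kappa},\qquad M(\Pi_Z,f(P))\ge(r\kappa)^{n-1}.$$
The first bound does not depend on $n$, and the second exceeds $4^k$ for large $n$.

In each case lemma 3 proves the last assertion of the theorem, and so (i) fails. □

Case 3 shows that convergence can be lost even when $\|Bx\|$ is replaced by an equivalent norm given by a function of $B$.

### 2.4. Error bounds for noisy data

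The inherited stability also yields rates. For $0<\sigma\le2$ and $\rho,\delta>0$, let $e^*$ be the smallest worst-case error, over $\|B^\sigma x^\dagger\|\le\rho$ and $\|Ax^\dagger-y_\delta\|\le\delta$, taken as an infimum over all maps from $Y$ to $X$. Put
$$\mu=\mu(\beta)=\inf\{\|Ax\|^2+\beta\|Bx\|^2:\ x\in\mathcal D(B),\ \|x\|=1\}.$$
This function is concave, tends to $0$ as $\beta\to0$, and satisfies $\mu\ge b_0^2\beta$. In particular it is continuous, and $\beta/\mu$ is non-decreasing and bounded. Hence there is a $\beta>0$ with
$$\delta\mu^{-1/2}=\rho(\beta/\mu)^{\sigma/2}=:\omega. \tag{24}$$

**Theorem 5.** *Let $(A,B)$ be admissible, let $M=M(A^*A,B^2)<\infty$, and let $\beta$ satisfy (24). Then the scheme (5) with any $\alpha\ge\mu$, and the scheme (6) with any $0<\alpha\le\mu(b_0^2\beta/\mu)^{\sigma/2}$, have worst-case error at most $5M^2\omega\le5M^3e^*$.*

**Proof.** Put $\tau=\mu/\beta$. Split $x^\dagger=x_0+x_1$ according to the spectral subspaces $P>\tau$ and $P\le\tau$. Then $\|x_0\|\le\omega$ and $\beta\|Px_1\|\le\mu\omega$. Let $Q$ be one of the operators (8), and suppose that $T+Q\ge\mu_Q\mathbb I$. Then $\|(T+Q)^{-1}A^*\|\le\mu_Q^{-1/2}$, and $E_Qx_1=(T+Q)^{-1}Qx_1$. By theorem 1, the error is at most
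$$M\omega+\mu_Q^{-1}\|Qx_1\|+\delta\mu_Q^{-1/2}. \tag{25}$$

For (6) we may take $\mu_Q=\mu$. Since $\alpha\|x_1\|\le\alpha\rho b_0^{-\sigma}\le\mu\omega$, the bound (25) is at most $(M+3)\omega$.

For (5) we have $\|Qx_1\|\le\beta\|Px_1\|\le\mu\omega$. To find $\mu_Q$, let $x=u+v$ with $v\in\mathcal D(B)$, and put $w=x-E_{\beta P}u=v+(T+\beta P)^{-1}Tu$. Then
$$\|Aw\|^2+\beta\|Bw\|^2=\langle Ax,Aw\rangle+\beta\langle Bv,Bw\rangle,$$
and therefore $\mu\|w\|^2\le\|Ax\|^2+\beta\|Bv\|^2$. From $\|x\|\le M\|u\|+\|w\|$ and the Cauchy–Schwarz inequality we get
$$\|x\|^2\le\Big(\frac{M^2}\alpha+\frac1\mu\Big)\big(\|Ax\|^2+\alpha\|u\|^2+\beta\|Bv\|^2\big).$$
Minimizing over the decompositions shows that we may take $\mu_Q=\mu/(1+M^2)$. Then (25) is at most $(3+\sqrt2)M^2\omega$.

It remains to bound $e^*$ from below. Given $\varepsilon>0$, take a unit vector $z$ in the spectral subspace of $T+\beta P$ belonging to $[\mu,(1+\varepsilon)\mu]$. Then $\|Az\|^2\le(1+\varepsilon)\mu$, and $\|Pz\|\le M(1+\varepsilon)\tau$ by (11). The interpolation inequality gives
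$$\|B^\sigma z\|\le\|Pz\|^{\sigma/2}\le M(1+\varepsilon)\tau^{\sigma/2}.$$
Both elements $\pm\omega z/(M(1+\varepsilon))$ thus satisfy the source condition and are compatible with $y_\delta=0$. Letting $\varepsilon\to0$, we obtain $e^*\ge\omega/M$. □

## 3. Examples

### 3.1. A convergent penalty for which both sides of the link condition fail

Let $X=Y$ be the space of $2\pi$-periodic square integrable functions, and let
$$(Ax)(t)=x(t)\sin t,\qquad B^2x=x-x''.$$
The right inequality in (4) fails for every $s$, because $A$ is not compact. The left one would give $|\int x\,{\rm d}t|\le{\rm const}\cdot\|Ax\|$, which is false because $1/\sin t$ is not square integrable.

Using $1=\cos2t+2\sin^2t$ and integrating by parts, we find
$$\|z\|^2\le2\|Az\|(\|z'\|+\|z\|)\le\sqrt{2/\beta}\,\big(\|Az\|^2+\beta\|Bz\|^2\big).$$
Thus $\mu(\beta)^2\ge\beta/2$. Another integration by parts gives
$$\langle Tz,Pz\rangle=\int\sin^2t\,(z^2+z'^2)\,{\rm d}t-\int\cos2t\;z^2\,{\rm d}t\ge-\|z\|^2.$$
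For $x=(T+\beta P)z$ it follows that $\|\beta Pz\|^2\le\|x\|^2+2\beta\|z\|^2\le5\|x\|^2$. Hence $M(T,P)\le\sqrt5$, and theorems 1 and 5 apply. Since $\beta/\mu\le2\mu$, equation (24) gives $\omega^{1+\sigma}\le2^{\sigma/2}\rho\delta^\sigma$. With the parameters of theorem 5, both multi-penalty schemes are order optimal on the balls of $H^\sigma$, $0<\sigma\le2$, with error $O(\delta^{\sigma/(\sigma+1)})$.

### 3.2. Two penalties of which neither is the identity

Theorem 1 depends on one of the two penalties being the squared norm of $X$. In $\mathbb R^3$, let $\Pi$ project onto the line through $(1,1,\eta)$, $\eta>0$, and let
$$P_1={\rm diag}(1,\Lambda,1),\qquad P_2={\rm diag}(\Lambda,1,1).$$
By lemma 2, as $\Lambda\to\infty$,
$$M(\Pi,P_1)=M(\Pi,P_2)\to\sqrt{\frac{2+\eta^2}{1+\eta^2}}<\sqrt2,\qquad M(\Pi,P_1+P_2)\to\frac{\sqrt{2+\eta^2}}\eta.$$
Since $\eta$ is arbitrary, the stability constant of a sum of two general penalties cannot be bounded in terms of their individual constants, even when the penalties commute.
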